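\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Dih}{\mathrm{Dih}}

\begin{document}
\title{Symmetry Groups of Quasi-Values\\ in Non-Atomic and Large Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Aumann--Shapley value of non-atomic games is determined by linearity, efficiency, the null-player property, boundedness and symmetry. We ask which groups $G$ of automorphisms of the player space are large enough for the symmetry axiom. For games of finite degree and groups preserving the null sets of a population measure $\mu$, uniqueness holds in exactly three cases: $G$ is ergodic on all Cartesian powers, or its only invariant is a cyclic order, or its only invariant is a cyclic order up to reversal. On the space $pNA(\mu)$, a measure-preserving group forces the Aumann--Shapley value if and only if it is weakly mixing. We also describe all measure-preserving symmetry groups of quasi-values on this space.

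For a transitive group on $n$ players, the largest deviation of a positive $G$-symmetric quasi-value from the Shapley value on normalized smooth games has order $D^{-1/2}$, up to an additive $O(n^{-1/2})$. Here $D$ is the least dimension of a nonzero invariant space of zero-sum payoff vectors.
\end{abstract}

\section{Introduction}
A non-atomic game assigns a worth to each coalition in a continuum of individually negligible players. Aumann and Shapley~\cite{AS} extended the Shapley value~\cite{Shapley} to such games and proved its uniqueness on the space $pNA$ of smooth games. Their symmetry axiom demands covariance under every measurable relabelling of the players. Operators that satisfy the other axioms are called \emph{quasi-values}~\cite{GM}, and there are many of them. It is therefore natural to ask how much symmetry is needed to single out the value.

For finitely many players, Kubena and Franek~\cite{KF} gave the answer. A permutation group $G$ admits only one $G$-symmetric quasi-value exactly when it is \emph{supertransitive}, and for $n>6$ this leaves only $S_n$ and $A_n$. They contrasted this with the non-atomic setting, where the symmetry axiom can be weakened in several ways~\cite{Mon90,Neyman}. The results in that setting concern particular groups. Monderer~\cite{Mon86} showed that the group of all automorphisms preserving a population measure $\mu$ suffices on $pNA(\mu)$. Haimanko described the quasi-values that are symmetric within types of players~\cite{HaiA}, and those with no symmetry~\cite{HaiB}, in terms of path values. Monderer and Ruckle~\cite{MR} studied existence under weakened symmetry. Mixing transformations appear in~\cite[Chapter II]{AS} as a means of constructing the value. We know of no earlier necessary and sufficient condition for uniqueness.

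In this work we give such conditions. Theorem~\ref{thm:class} treats games of finite degree and all groups that preserve the null sets of $\mu$. Exactly three families force uniqueness. One consists of the groups that are ergodic on every Cartesian power of the player space, and the other two come from the circle. Theorem~\ref{thm:mp} treats the whole space $pNA(\mu)$ and all measure-preserving groups. Here uniqueness is equivalent to weak mixing. Symmetry under a single transformation, such as the baker's map, can thus replace the full axiom, while ergodicity is not enough. The theorem also identifies every measure-preserving symmetry of quasi-values that follows from $G$-symmetry. For groups that do not preserve $\mu$, we obtain only sufficient conditions on $pNA(\mu)$. One of them is that ergodicity on triples of players forces uniqueness among positive quasi-values.

Weak mixing means that $G$ has no finite-dimensional invariant space of zero-sum payoffs. This explains the contrast noted in~\cite{KF}, because in a finite game every such space has finite dimension. Theorem~\ref{thm:finite} shows that, for transitive groups, the least dimension $D$ controls how far a positive $G$-symmetric quasi-value can be from the Shapley value on smooth games. As the number of players grows, the largest distance tends to zero if and only if $D$ tends to infinity. This can happen even for groups of order $n$.

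Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:main} represents quasi-values by kernels and proves the two classification theorems. Section~\ref{sec:cons} contains examples, the criterion on triples and the finite theorem. The group-theoretic part of Theorem~\ref{thm:class} is proved in the Appendix.

\section{Definitions and notation}\label{sec:def}
\subsection{Non-atomic games}
The player space is $I=[0,1]$ with Lebesgue measure $\mu$, and coalitions are Borel sets. Sets and functions on $I^k$ are identified when they agree almost everywhere. A \emph{game} is a real function $v$ on coalitions with $v(\emptyset)=0$. Its norm $\|v\|$ is the supremum of $\sum_j|v(R_j)-v(R_{j-1})|$ over finite increasing chains of coalitions. The additive games of finite norm form the space $FA$. The space $pNA(\mu)$ is the norm closure of the algebra generated by the finite measures that are absolutely continuous with respect to $\mu$.

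For $d\in L^1(I^k)$ put $[d](S)=\int_{S^k}d\,d\mu^k$. Then $\|[d]\|\le\|d\|_1$, and $[d]$ does not change when $d$ is symmetrized.

\begin{definition}
A \emph{game of finite degree} is a game $v=\sum_{k=1}^m[d_k]$ with symmetric functions $d_k\in L^1(I^k)$, called its \emph{dividends}. The space of these games is denoted by $\Gamma$.
\end{definition}

A \emph{separated box} is a product $\bA=A_1\times\dots\times A_k$ of pairwise disjoint coalitions. It defines the \emph{elementary game}
\[
u_\bA(S)=[1_\bA](S)=\prod_{j=1}^k\mu(S\cap A_j).
\]
Since $\mu$ has no atoms, the indicators of separated boxes span a dense subspace of $L^1(I^k)$. Hence $\Gamma\subseteq pNA(\mu)$, and the elementary games span a dense subspace of $pNA(\mu)$. This is the multilinear approximation used in~\cite{MN}. The dividends are determined by the game: for every separated box in $I^m$,
\[
\sum_{J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}\,v\Big(\bigcup_{j\in J}A_j\Big)=m!\int_\bA d_m\,d\mu^m ,
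\]
which determines $d_m$, and we continue downwards.

\begin{definition}
A \emph{quasi-value} on $\Gamma$ or on $pNA(\mu)$ is a map $\varphi$ from this space to $FA$ with the following properties.
\begin{enumerate}
\item \emph{Linearity}: $\varphi$ is linear.
\item \emph{Null-player property}: $\varphi v(S)=0$ whenever $S$ is null in $v$, that is, $v(R)=v(R\setminus S)$ for all $R$.
\item \emph{Efficiency}: $\varphi v(I)=v(I)$.
\item \emph{Boundedness}: on $pNA(\mu)$, the map is norm continuous. On $\Gamma$, we only require constants $M_k$ with $\|\varphi[d]\|\le M_k\|d\|_1$ for all $d\in L^1(I^k)$.
\end{enumerate}
It is \emph{positive} if $\varphi v\ge0$ for every monotone game $v$.
\end{definition}

A quasi-value on $pNA(\mu)$ restricts to a quasi-value on $\Gamma$ and is determined by this restriction. The \emph{Aumann--Shapley value} is the positive quasi-value that sends $\nu^k$ to $\nu$ for every probability measure $\nu\ll\mu$ and every $k\geq1$.

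\subsection{Group actions}
A group $G$ of Borel automorphisms of $I$ is \emph{nonsingular} if it preserves the $\mu$-null sets. It acts on games by $(g\cdot v)(S)=v(g^{-1}S)$. A quasi-value is \emph{$G$-symmetric} if $\varphi(g\cdot v)=g\cdot\varphi(v)$ for all $g\in G$ and all $v$. The group also acts diagonally on $I^k$. A function $a$ on $I^k$ is \emph{invariant} if $a\circ g=a$ almost everywhere for each $g\in G$. The action is \emph{ergodic} if all bounded invariant functions are constant.

\begin{definition}
A nonsingular group is \emph{supertransitive} if, for every $k$, each bounded invariant function on $I^k$ that is symmetric in the last $k-1$ variables is symmetric in all $k$ variables.
\end{definition}
For tuples of distinct points of a finite set, this is the notion introduced in~\cite{KF}.

Let $h:I\to\R/\Z$ send $\mu$ to Lebesgue measure. For almost every $x\in I^k$, the points $h(x_1),\dots,h(x_k)$ are distinct and define a cyclic order of the indices. An \emph{oriented chamber} of $h$ is the set of all $x$ with a prescribed cyclic order. An \emph{unoriented chamber} is the set of all $x$ with a prescribed cyclic order or its reverse.

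Let $\Aut(\mu)$ be the group of measure-preserving automorphisms, and let $G\le\Aut(\mu)$. Denote by $\mathcal H_G$ the set of real $f\in L^2(I)$ whose orbit $f\circ G$ is relatively compact in norm. This is a closed subspace that contains the constants and is closed under $f\mapsto|f|$. It therefore equals $L^2(\mathcal K)$ for a $\sigma$-algebra $\mathcal K$, the \emph{Kronecker factor}. The group is \emph{weakly mixing} if $\mathcal H_G$ consists of the constants. Equivalently, $G$ is ergodic on $I^2$, or there is no nonzero finite-dimensional invariant space of functions with mean zero~\cite[Chapter 2]{KL}.

\begin{definition}
The \emph{hull} of $G\le\Aut(\mu)$ is
\[
\widehat G=\{T\in\Aut(\mu):\ f\circ T\in\overline{f\circ G}\ \text{ for every } f\in\mathcal H_G\}.
\]
\end{definition}

\section{Classification of $G$-symmetric quasi-values}\label{sec:main}
We first describe how a quasi-value divides each dividend. A \emph{kernel of order $k$} is a function $a_k\in L^\infty(I^k)$ that is symmetric in the last $k-1$ variables and satisfies
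\begin{equation}\label{eq:sum}
\sum_{j=1}^k a_k(x_j,x_1,\dots,x_{j-1},x_{j+1},\dots,x_k)=1 .
\end{equation}
Kernels play the role of the matrices in~\cite[Lemma 1]{KF}.

\begin{lemma}\label{lem:kernel}
Quasi-values on $\Gamma$ correspond bijectively to sequences of kernels $(a_k)_{k\ge1}$ by the formula
\begin{equation}\label{eq:rep}
\varphi v(S)=\sum_k k\int_{S\times I^{k-1}}a_k\,d_k\,d\mu^k .
\end{equation}
For a nonsingular group $G$, the quasi-value is $G$-symmetric if and only if all its kernels are invariant. The Aumann--Shapley value has the kernels $a_k=1/k$.
\end{lemma}
\begin{proof}
Let $\varphi$ be a quasi-value. For a separated box in $I^k$ put $K(\bA)=\varphi u_\bA(A_1)$. By linearity, $K$ is additive in each of $A_2,\dots,A_k$. It is also additive in $A_1$: if $A_1$ is split in two, then $u_\bA$ splits into two elementary games, and each part of $A_1$ is null in the game belonging to the other part. Moreover, $|K(\bA)|\le M_k\mu^k(\bA)$.

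Any finite family of separated boxes can be cut into products of distinct cells of one partition of $I$. So $K$ defines a bounded linear functional on a dense subspace of $L^1(I^k)$, and $K(\bA)=\int_\bA a_k\,d\mu^k$ for a unique $a_k\in L^\infty(I^k)$. This function is symmetric in the last $k-1$ variables. Efficiency and the null-player property give $\sum_j\varphi u_\bA(A_j)=\mu^k(\bA)$, which is~\eqref{eq:sum}.

If each $A_j$ lies in $S$ or in its complement, then $\varphi u_\bA(S)=\sum_{A_j\subseteq S}\varphi u_\bA(A_j)$, which is~\eqref{eq:rep} for $u_\bA$. Splitting the sets $A_j$ along $S$ proves~\eqref{eq:rep} for all elementary games. Boundedness extends it to $\Gamma$.

Conversely, \eqref{eq:rep} defines a linear map that is bounded in each degree, and \eqref{eq:sum} gives efficiency. If $S$ is null in $v$, then the functions $d_k1_{(I\setminus S)^k}$ are also dividends of $v$. By uniqueness of dividends, $d_k=0$ on $S\times I^{k-1}$, so $\varphi v(S)=0$.

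Finally, passing from $v$ to $g\cdot v$ pushes each measure $d_k\,d\mu^k$ forward by $g$. Hence the quasi-value $v\mapsto g^{-1}\cdot\varphi(g\cdot v)$ has the kernels $a_k\circ g$. This proves the symmetry criterion. The last claim follows by substituting $v=\nu^k$. \qed
\end{proof}

\begin{theorem}\label{thm:class}
Let $G$ be a nonsingular group. The Aumann--Shapley value is the only $G$-symmetric quasi-value on $\Gamma$ if and only if $G$ is supertransitive. This happens if and only if one of the following holds:
\begin{itemize}
\item[(a)] $G$ is ergodic on $I^k$ for every $k$;
\item[(b)] there is a measure-preserving map $h:I\to\R/\Z$ such that, for every $k$, the invariant subsets of $I^k$ are exactly the unions of oriented chambers of $h$;
\item[(c)] the same holds with unoriented chambers.
\end{itemize}
In each of these cases, uniqueness also holds on $pNA(\mu)$.
\end{theorem}
\begin{proof}
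If $G$ is supertransitive, an invariant kernel is symmetric in all variables, so it equals $1/k$ by~\eqref{eq:sum}. This gives uniqueness on $\Gamma$ and, by density, on $pNA(\mu)$.

Otherwise, some bounded invariant function $b$ on some $I^k$ is symmetric in the last $k-1$ variables and differs from its full symmetrization $\bar b$. Then $1/k+b-\bar b$ is an invariant kernel different from $1/k$. Together with the constant kernels of the other orders, it defines a second $G$-symmetric quasi-value on $\Gamma$. The equivalence with (a)--(c) is proved in Section~\ref{sec:app}. \qed
\end{proof}

The quasi-value just constructed need not extend to $pNA(\mu)$. To obtain examples on that space we use the path values of Owen~\cite{Owen} and Haimanko~\cite{HaiB}. We include the short proof of what we need.

\begin{lemma}\label{lem:path}
Assign measurably to each $x\in I$ a probability distribution $\gamma_x$ of its arrival time in $[0,1]$, and assume that $\int\gamma_x\,d\mu(x)$ has no atoms. Let $a_k(x_1,\dots,x_k)$ be the probability that $x_1$ arrives last when the $k$ times are independent. Then $(a_k)$ is the sequence of kernels of a positive quasi-value on $pNA(\mu)$. The same holds for the averages of these kernels over a random $\gamma$.
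\end{lemma}
\begin{proof}
Ties have probability zero for almost every tuple, so the $a_k$ are kernels. Let $\varphi$ be the resulting quasi-value on $\Gamma$, and let $v$ be a linear combination of elementary games. Take a partition $B_1,\dots,B_n$ of $I$ into sets of positive measure, so fine that $v$ is a combination of elementary games formed from its cells.

Choose an independent uniform point in each cell, and order the cells by the arrival times of these points. Then $\varphi v(B_i)$ is the expected marginal contribution of $B_i$ to the union of its predecessors. Indeed, this holds for each elementary game formed from cells, by the definition of $a_k$. Thus $\sum_i|\varphi v(B_i)|\le\|v\|$. As every partition has such a refinement, $\|\varphi v\|\le\|v\|$. This inequality is preserved by averaging over $\gamma$.

Hence $\varphi$ extends to an efficient linear contraction on $pNA(\mu)$. It agrees with the original map on $\Gamma$ by density in each degree. If $S$ is null in $v$ and $v_j\to v$ are combinations of elementary games, then the games $R\mapsto v_j(R\setminus S)$ also converge to $v$. So $\varphi v(S)=0$. If $v$ is monotone, then $\|\varphi v\|\le\|v\|=v(I)=\varphi v(I)$, so $\varphi v\ge0$. \qed
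\end{proof}

\begin{theorem}\label{thm:mp}
Let $G\le\Aut(\mu)$.
\begin{itemize}
\item[(i)] Every $G$-symmetric quasi-value on $\Gamma$ or on $pNA(\mu)$ is symmetric under all elements of $\widehat G$.
\item[(ii)] There is a positive quasi-value on $pNA(\mu)$ whose group of symmetries in $\Aut(\mu)$ is exactly $\widehat G$.
\item[(iii)] The Aumann--Shapley value is the only $G$-symmetric quasi-value on $pNA(\mu)$ if and only if $G$ is weakly mixing. Otherwise, the positive $G$-symmetric quasi-values on $pNA(\mu)$ span an affine space of infinite dimension.
\end{itemize}
In particular, $G$ is the full group of measure-preserving symmetries of some quasi-value on $pNA(\mu)$ if and only if $G=\widehat G$.
\end{theorem}
\begin{proof}
Choose sets $E_1,E_2,\dots$ generating $\mathcal K$ up to null sets. Let $f$ be the function $\sum_j3^{-j}1_{E_j}$ minus its mean. Then $|f|\le1$, $\int f\,d\mu=0$, and the polynomials in $f$ are dense in $\mathcal H_G$. Let $O=\overline{f\circ G}$, a compact subset of $L^2(I)$.

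Suppose that $T\in\Aut(\mu)$ and $f\circ g_j\to f\circ T$ for some $g_j\in G$. The same convergence holds for every polynomial in $f$. Since all the maps are isometries of $L^2(I)$, we get
\begin{equation}\label{eq:strong}
u\circ g_j\to u\circ T\qquad\text{for all }u\in\mathcal H_G .
\end{equation}
Therefore $T\in\widehat G$ if and only if $f\circ T\in O$.

\smallskip
(i) Let $a\in L^2(I^k)$ be invariant, with $k\ge2$. We use the standard argument that $a\in\mathcal H_G^{\otimes k}$. Regard $a$ as a Hilbert--Schmidt operator $A:L^2(I^{k-1})\to L^2(I)$. Then $AA^*$ is compact and commutes with $G$. Its eigenspaces for nonzero eigenvalues are finite-dimensional and invariant, so they lie in $\mathcal H_G$. They span the closure of the range of $A$. Thus $a$ is fixed by the projection onto $\mathcal H_G$ in the first variable, and likewise in every other variable.

If $T\in\widehat G$, then~\eqref{eq:strong} holds for suitable $g_j$, and it extends to $\mathcal H_G^{\otimes k}$. So $a\circ T=\lim_j a\circ g_j=a$. Now apply Lemma~\ref{lem:kernel}, noting that $a_1=1$.

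\smallskip
(ii) The closure of $G$ in the compact isometry group of $O$ acts transitively on $O$. Its Haar measure gives a $G$-invariant probability measure $\rho$ with support $O$. Each $p\in O$ satisfies $|p|\le1$ and $\int p\,d\mu=0$. Choose $p$ according to $\rho$, and give player $x$ the distribution function
\[
\gamma^p(x,t)=t+p(x)\,t(1-t),\qquad 0\le t\le1 .
\]
By Lemma~\ref{lem:path}, we obtain a positive quasi-value $\varphi$ on $pNA(\mu)$ with the kernels
\[
a_k(x)=\int_O\int_0^1\partial_t\gamma^p(x_1,t)\prod_{j=2}^k\gamma^p(x_j,t)\,dt\,d\rho(p).
\]
The outer integrand is a continuous function of $p$ with values in $L^2(I^k)$. The kernels are invariant because $\rho$ is. By (i), $\varphi$ is symmetric under $\widehat G$.

Integrate $a_{k+1}$ over $x_1$, and then subtract the mean in each of the remaining variables. Since $\int\partial_t\gamma^p(x_1,t)\,d\mu(x_1)=1$, the result is
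\begin{equation}\label{eq:moments}
\Big(\int_0^1t^k(1-t)^k\,dt\Big)\int_Op^{\otimes k}\,d\rho(p).
\end{equation}
These operations commute with $\Aut(\mu)$. So if $T\in\Aut(\mu)$ is a symmetry of $\varphi$, then $\rho$ and its image under $p\mapsto p\circ T$ have the same tensor moments of every order. Both measures have compact support, so they are equal by the Stone--Weierstrass theorem. Their supports then agree, which gives $f\circ T\in O$ and $T\in\widehat G$.

\smallskip
(iii) If $G$ is weakly mixing, invariant kernels lie in $\mathcal H_G^{\otimes k}$ and are constant. They equal $1/k$ by~\eqref{eq:sum}.

Otherwise $f\neq0$. For even $k$, the tensor~\eqref{eq:moments} is nonzero, because $f$ lies in the support of $\rho$ and so $\int\langle p,f\rangle^k\,d\rho>0$. Repeating the construction with $\varepsilon f$, where $0<\varepsilon\le1$, multiplies this tensor by $\varepsilon^k$. By the Vandermonde determinant, the resulting positive $G$-symmetric quasi-values are linearly independent.

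The last assertion follows from (i), (ii) and $G\subseteq\widehat G$. \qed
\end{proof}

\section{Consequences and a finite counterpart}\label{sec:cons}
\subsection{Examples}
{\bf Example 1.} (One transformation) Identify $I$, up to a null set, with $\{0,1\}^\Z$ under fair coin tossing. The shift, which is the baker's map, is weakly mixing. A quasi-value on $pNA(\mu)$ that commutes with this one map is therefore the Aumann--Shapley value, and so it has all the other symmetries.

\medskip\noindent
{\bf Example 2.} (Rotations) An irrational rotation of $\R/\Z$ is ergodic. For the group it generates, $\mathcal H_G=L^2(I)$ and $\widehat G$ is the group of all rotations. So the $G$-symmetric quasi-values form an infinite-dimensional family, and each of them commutes with every rotation.

\medskip\noindent
{\bf Example 3.} (The circle) Let $h$ be the identification of $I$ with $\R/\Z$, and let $G$ consist of the orientation-preserving piecewise linear homeomorphisms. Oriented chambers are invariant. If a chamber contained two disjoint invariant sets of positive measure, we could choose density points $x$ and $y$ of these sets. Some $g\in G$ maps $x$ to $y$ and is a translation near each $x_j$, so the sets would overlap. Thus case (b) of Theorem~\ref{thm:class} occurs. Allowing both orientations gives case (c).

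\subsection{Positive quasi-values and triples of players}
Among positive quasi-values, a single kernel already identifies the value.

\begin{proposition}\label{prop:three}
A positive quasi-value on $pNA(\mu)$ with $a_3=1/3$ is the Aumann--Shapley value. Consequently, if a nonsingular group $G$ is ergodic on $I^3$, there is only one positive $G$-symmetric quasi-value on $pNA(\mu)$.
\end{proposition}
\begin{proof}
We use Weber's theorem~\cite{Weber}: on a finite player set, a linear, efficient and positive map with the null-player property is the expected marginal vector of a random order.

Fix a separated box $\bA\subseteq I^k$. Take a partition of $I$ into cells $B_i$ of measures $0<m_i\le\delta$, such that each $A_j$ is a union of cells. To a game $w$ on the cells, associate its multilinear extension $\tilde w$, evaluated at the numbers $\mu(S\cap B_i)/m_i$. The map $w\mapsto(\varphi\tilde w(B_i))_i$ satisfies Weber's hypotheses, so it comes from a random order $\prec$. Applying it to a unanimity game shows that $\Pr(l\prec i,\ l'\prec i)=1/3$ for distinct $i,l,l'$.

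Let the cells arrive in this order, with mass arriving at unit speed. Let $X_j(t)$ be the mass of $A_j$ present at time $t$. Then
\[
\varphi u_\bA(A_1)=\E\int_0^1X_2(t)\cdots X_k(t)\,dX_1(t).
\]
Put $e_j(t)=X_j(t)-t\mu(A_j)$. Let $t_i$ be the time at which $B_i$ starts to arrive, and let $z_l$ be the value of $1_{A_j}-\mu(A_j)$ on $B_l$. We have
\[
\E\sum_im_i\,e_j(t_i)^2=\sum_{i,l,l'}m_im_lm_{l'}\,z_lz_{l'}\Pr(l\prec i,\ l'\prec i)\le3\delta .
\]
Indeed, replacing every probability by $1/3$ gives zero, because $\sum_lm_lz_l=0$, and the triples with a repeated index have total weight at most $3\delta$.

The function $e_j$ is $1$-Lipschitz, so $\sup_t|e_j(t)|\to0$ in probability as $\delta\to0$. We may therefore replace $X_2,\dots,X_k$ by their linear limits and then, after integrating by parts, do the same with $X_1$. This gives $\varphi u_\bA(A_1)=\mu^k(\bA)/k$. Hence $a_k=1/k$ for every $k$. \qed
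\end{proof}

Ergodicity on $I^2$ would not suffice. The group of all piecewise linear homeomorphisms of $[0,1]$ is ergodic on $I^2$, by the argument of Example~3. Apply Lemma~\ref{lem:path} with a fair coin deciding whether all players $x$ arrive at time $x$ or all at time $1-x$. For $k\ge2$, the kernel is $1/2$ when $x_1$ is the largest or smallest coordinate, and $0$ otherwise. These kernels are invariant and $a_3\ne1/3$.

The group $PGL(2,\R)$ acts ergodically on triples of points of the projective line, so Proposition~\ref{prop:three} applies to it. It preserves the cross-ratio, so by Theorem~\ref{thm:class} it does not force uniqueness on $\Gamma$. Thus the two uniqueness questions differ for general nonsingular groups. We do not characterize the groups outside $\Aut(\mu)$ that force uniqueness on $pNA(\mu)$.

\subsection{Large finite games}
Let the players be $1,\dots,n$, where $n\ge2$, and let $G\le S_n$ be transitive. Quasi-values are now the linear efficient maps with the null-player property, and $\Sh$ is the Shapley value. Let $D=D(G)$ be the least dimension of a nonzero invariant subspace of $\{y\in\R^n:\sum_iy_i=0\}$.

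Call a game \emph{normalized smooth} if it has the form
\[
v(S)=F(Z(S)),\qquad Z(S)=\frac1n\sum_{i\in S}z_i,\qquad \frac1n\sum_{i=1}^n|z_i|^2\le1,
\]
where $z_i\in\R^m$ for an arbitrary $m$, $F(0)=0$, and $\nabla F$ is $1$-Lipschitz. Let $\Delta(G)$ be the supremum of $\|\varphi v-\Sh\,v\|_1$ over all such games and all positive $G$-symmetric quasi-values $\varphi$.

\begin{theorem}\label{thm:finite}
For every transitive group $G\le S_n$,
\[
\frac1{8\sqrt D}-\frac3{\sqrt n}\ \le\ \Delta(G)\ \le\ \frac2{\sqrt D}.
\]
In particular, along a sequence of transitive groups with $n\to\infty$, we have $\Delta(G)\to0$ if and only if $D(G)\to\infty$.
\end{theorem}
\begin{proof}
By Weber's theorem and averaging over $G$, a positive $G$-symmetric quasi-value is the expected marginal vector of a random order with a $G$-invariant law. The converse is in~\cite[Section 4.2]{KF}. Taylor's formula gives, for $i\notin S$,
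\begin{equation}\label{eq:taylor}
\Big|v(S\cup\{i\})-v(S)-\frac1n\langle\nabla F(Z(S)),z_i\rangle\Big|\le\frac{|z_i|^2}{2n^2}.
\end{equation}

\emph{Upper bound.} Let $R_k$ be the set of the first $k$ players, and let $r_i$ be the number of predecessors of $i$. By transitivity, $r_i$ is uniform on $\{0,\dots,n-1\}$. Write $\bar z=\frac1n\sum_iz_i$ and
\[
e_k=Z(R_k)-\frac kn\bar z,\qquad
\psi_i=\frac1{n^2}\sum_{k=0}^{n-1}\Big\langle\nabla F\Big(\frac kn\bar z\Big),z_i\Big\rangle .
\]
By~\eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\[
\|\varphi v-\psi\|_1\le\frac1n\sum_i|z_i|\,\E|e_{r_i}|+\frac1{2n}
\le\Big(\frac1n\sum_{k=0}^{n-1}\E|e_k|^2\Big)^{1/2}+\frac1{2n}.
\]
We bound $e_k$ by the eigenvalue multiplicity argument familiar from quasirandom groups~\cite{Gowers}. Let $y=1_{R_k}-(k/n)\mathbf 1$, so that $e_k=\frac1n\sum_iy_iz_i$. The positive semidefinite matrix $\E[yy^{\mathsf T}]$ commutes with $G$, annihilates the constants, and has trace at most $n/4$. Each nonzero eigenvalue has multiplicity at least $D$, so it is at most $n/(4D)$. Hence $\E|e_k|^2\le1/(4D)$ and
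\begin{equation}\label{eq:upper}
\|\varphi v-\psi\|_1\le\frac1{2\sqrt D}+\frac1{2n}.
\end{equation}
This also applies to $\Sh$, with $D(S_n)=n-1\ge D$. The triangle inequality proves the upper bound.

\emph{Lower bound.} Let $V$ be an invariant space of zero-sum vectors of dimension $D$. By transitivity, the projections of the standard basis vectors onto $V$ have equal length. Rescale them to unit vectors $w_1,\dots,w_n$. These are permuted by $G$ and satisfy
\[
\sum_iw_i=0,\qquad\frac1n\sum_i\langle\theta,w_i\rangle^2=\frac{|\theta|^2}D\quad(\theta\in V).
\]
Let $\xi$ be a standard Gaussian vector in $V$, and let $s_i$ be the sign of $\langle\xi,w_i\rangle$. Given $\xi$, choose independent arrival times $t_i$, uniform on $[0,\frac12]$ if $s_i=1$ and on $[\frac12,1]$ if $s_i=-1$. The resulting order has a $G$-invariant law. Let $\varphi$ be its quasi-value.

For $\theta\in V$ with $|\theta|^2=D$, take $z_i=\langle\theta,w_i\rangle$ and $F(u)=u|u|/2$. This is a normalized smooth game with $\bar z=0$ and $\psi=0$. Given $\xi$, the distribution function of $t_j$ is $t+s_j\tau(t)$, where $\tau(t)=\min(t,1-t)$. Put $W=\frac1n\sum_js_jw_j$, and let $P_i$ be the set of predecessors of $i$. Then
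\[
\big|\,\E[Z(P_i)\mid\xi,t_i]-\tau(t_i)\langle\theta,W\rangle\big|\le|z_i|/n,
\qquad\E[\tau(t_i)\mid\xi]=1/4 .
\]
As $F'(u)=|u|$, Jensen's inequality and~\eqref{eq:taylor} give
\begin{equation}\label{eq:lower}
\|\varphi v\|_1\ge\sum_i\mathrm{sign}(z_i)\,\varphi_iv
\ge\frac1{4n}\sum_i|\langle\theta,w_i\rangle|\,\E|\langle\theta,W\rangle|-\frac3{2n}.
\end{equation}

Average over $\theta$ on the sphere of radius $\sqrt D$. The product $|\langle\theta,w_i\rangle\langle\theta,W\rangle|$ is homogeneous of degree two, so its average equals its standard Gaussian average. Standard jointly Gaussian variables with correlation $r$ satisfy
\[
\E|XY|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi .
\]
So this average is at least $2|W|/\pi$. Furthermore,
\[
\E|W|\ge\E\big\langle W,\xi/|\xi|\big\rangle=\E\big|\langle w_1,\xi/|\xi|\rangle\big|
=\frac{\sqrt{2/\pi}}{\E|\xi|}\ge\sqrt{\frac2{\pi D}} .
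\]
Since $\frac14(2/\pi)^{3/2}>\frac18$, some $\theta$ makes the right side of~\eqref{eq:lower} at least $\frac1{8\sqrt D}-\frac3{2n}$. By~\eqref{eq:upper} for $S_n$, we have $\|\Sh\,v\|_1\le\frac1{2\sqrt{n-1}}+\frac1{2n}$. The error terms add up to at most $3/\sqrt n$. \qed
\end{proof}

For cyclic groups $D\le2$, so $\Delta(G)$ stays bounded away from zero as $n$ grows. For doubly transitive groups $D=n-1$, so $\Delta(G)=O(n^{-1/2})$. For $SL(2,p)$ acting on itself, with $p$ an odd prime, we have $(p-1)/2\le D\le p$. Thus $\Delta(G)=\Theta(n^{-1/6})$ as $p\to\infty$, although the group has only $n$ elements.

\section{Appendix}\label{sec:app}
We complete the proof of Theorem~\ref{thm:class}. The result is a measurable analogue of Cameron's classification of highly set-transitive groups~\cite{Cameron}, and the use of Ramsey's theorem follows the theory of monomorphic relations~\cite{Frasnay}.

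Let $\Cyc_k\le\Dih_k\le S_k$ be the natural cyclic and dihedral groups. For $\sigma\in S_k$, let $\partial_i\sigma\in S_{k-1}$ be obtained by deleting the $i$-th entry of the list $\sigma(1),\dots,\sigma(k)$ and renumbering the other entries in their order of size. The next lemma follows from work of Atkinson and Beals~\cite{AB}. We give a direct proof.

\begin{lemma}\label{lem:patterns}
Let $H_k\le S_k$, $k\ge1$, be transitive groups such that $\partial_iH_k\subseteq H_{k-1}$ for all $k\geq2$ and all $i$. Then $H_k=S_k$ for all $k$, or $H_k=\Cyc_k$ for all large $k$, or $H_k=\Dih_k$ for all large $k$.
\end{lemma}
\begin{proof}
Call $(a,a+1,\dots,a+\ell-1)$ an \emph{interval cycle} of length $\ell$. A deletion can shorten such a cycle by one, or remove one fixed point. Let $\sigma\in H_N$ and $\ell=|\sigma(i+1)-\sigma(i)|$. Comparing the two lists shows that $(\partial_{i+1}\sigma)(\partial_i\sigma)^{-1}$ or its inverse is an interval cycle of length $\ell$. It belongs to $H_{N-1}$.

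We first show that $\Cyc_k\le H_k$. If this fails for some $k$, then no $H_N$ contains an interval cycle of length at least $k$. So every $\sigma\in H_N$ and its inverse are $k$-Lipschitz. By transitivity, choose $\sigma$ with $\sigma(1)=m=\lceil N/2\rceil$. Between the positions of the entries $1$ and $N$, there is a position $j$ with $|\sigma(j)-m|\le k$. Then $j-1\le k^2$. One of the entries $1,N$ has position at most $j$, so it is within $k^3$ of $m$. This is impossible for large $N$.

Suppose that $H_N\le\Dih_N$ for all large $N$. Then $H_N$ is $\Cyc_N$ or $\Dih_N$ for these $N$. If $H_N$ contains the order-reversing permutation, so do all earlier groups. This gives one of the last two alternatives.

Otherwise, for arbitrarily large $N$, some $\sigma\in H_N$ maps two cyclically adjacent points to points that are not cyclically adjacent. After composing with a rotation, we get $2\le|\sigma(i+1)-\sigma(i)|\le N-2$ for some $i$. Thus $H_{N-1}$ contains a nontrivial interval cycle with a fixed point. Let $k\ge3$ and $N>2k$. By deletions, $H_k$ contains an adjacent transposition or an interval cycle of length $k-1$. Either one generates $S_k$ together with $\Cyc_k$. \qed
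\end{proof}

\begin{theorem}
A nonsingular group is supertransitive if and only if it satisfies one of the conditions (a)--(c) of Theorem~\ref{thm:class}.
\end{theorem}
\begin{proof}
Permutations of the last $k-1$ indices act transitively on the chambers in $I^k$. So under each of (a)--(c), an invariant function that is symmetric in these indices is constant. This proves sufficiency. Now assume that $G$ is supertransitive.

\smallskip
\emph{Step 1: there are finitely many invariant sets.} Let $b$ be a bounded invariant symmetric function on $I^k$. By supertransitivity, $b(x_2,\dots,x_{k+1})$ is symmetric on $I^{k+1}$. It does not depend on $x_1$, so it depends on no variable, and $b$ is constant.

Consequently, an invariant set that is symmetric in the last $k-1$ variables is null or conull. The images of a non-null invariant set under permutations of these variables therefore cover $I^k$, and the set has measure at least $1/(k-1)!$. So the invariant sets form a finite algebra. We call its atoms \emph{$k$-types}. The group $S_k$ permutes the types by $x\mapsto x^\sigma=(x_{\sigma(1)},\dots,x_{\sigma(k)})$, and the subgroup fixing the index $1$ is already transitive on them. It follows that the stabilizer of each type is transitive on $\{1,\dots,k\}$.

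\smallskip
\emph{Step 2: the stabilizers are closed under deletion.} The preimage of an invariant set under a coordinate projection is invariant. So, almost everywhere, the type of a tuple determines the types of all its subtuples. Call a type \emph{uniform} if, for each $j$, all its subtuples of length $j$, taken with increasing indices, have the same type. Ramsey's theorem, applied to a sufficiently long generic tuple, gives a uniform $k$-type for every $k$. By K\"onig's lemma, there are types $\alpha_1,\alpha_2,\dots$ such that deleting any entry from a tuple of type $\alpha_k$ gives type $\alpha_{k-1}$.

Let $H_k$ be the stabilizer of $\alpha_k$, and let $\sigma\in H_k$. For almost every $x\in\alpha_k$, deleting $x_{\sigma(i)}$ from $x$ and from $x^\sigma$ gives two tuples $y$ and $y^{\partial_i\sigma}$, both of type $\alpha_{k-1}$. Thus $\partial_i\sigma\in H_{k-1}$, and Lemma~\ref{lem:patterns} applies. If $H_k=S_k$ for all $k$, there is only one type of each order, which is case (a).

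\smallskip
\emph{Step 3: the circle.} Suppose that $H_k=\Cyc_k$ for all $k\ge k_0$, or that $H_k=\Dih_k$ for all $k\ge k_0$. By an \emph{arrangement} we mean a cyclic order in the first case, and a cyclic order up to reversal in the second.

For $k\ge k_0$ and almost every $x\in I^k$, the permutations $\sigma$ with $x^\sigma\in\alpha_k$ form one coset $\sigma H_k$. This coset is an arrangement of the entries of $x$, and the $k$-types correspond exactly to the arrangements. By Step~2, arrangements are compatible with deleting entries. So an infinite sequence of independent uniform points of $I$ almost surely carries an arrangement.

For $j<k_0$, the induced arrangement of $j$ given points can be computed from them and any $k_0-j$ further points. Use two disjoint sets of further points. The two answers agree almost surely, and they are conditionally independent given the $j$ points. Hence the answer is a measurable function of the $j$ points alone.

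Fix a generic triple $(p,q,r)$ and cut all arrangements at $p$. In the dihedral case, choose the direction in which $q$ precedes $r$. By Fubini's theorem, we obtain a measurable relation $\prec$ on $I$ that linearly orders almost every finite tuple and induces its arrangement. Put
\[
h(x)=\mu\{y:y\prec x\}.
\]
The integral $\int h^j\,d\mu$ is the probability that a specified one of $j+1$ independent points comes last, which is $1/(j+1)$. So $h$ is uniformly distributed on $[0,1]$. By transitivity of $\prec$, for almost every pair with $x\prec y$ we have $h(x)\le h(y)$, and equality has probability zero. Regarding $h$ as a map to $\R/\Z$, we conclude that for $k\ge k_0$ the $k$-types are its chambers.

Finally, let $k<k_0$. The preimage in $I^{k_0}$ of a chamber in $I^k$ is a union of chambers, so the smaller chamber is invariant. Each chamber in that union has a fibre of positive measure over almost every point of the smaller chamber. An invariant set splitting the smaller chamber would therefore split a $k_0$-type, which is impossible. This proves (b) in the cyclic case and (c) in the dihedral case. \qed
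\end{proof}

\end{document}
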